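# Exact Graph-Based Reductions for Planar MDPs with Sinks on Few Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The never-worse relation compares states and actions of a Markov decision process over all transition probabilities with a given support. Deciding it is coNP-complete, so existing reductions only under-approximate it. We consider reachability with non-negative weights. Suppose the state graph is embedded in an orientable surface of genus $g$, and $h$ faces touch all of its sinks (bottom strongly connected components). We show that any two states or actions can then be compared exactly in time $n^{O(g+h)}$. Once end components are collapsed, the same time suffices to decide whether an action is dominated by the other actions of its state. The main step extends Schrijver's theorem on disjoint directed paths to disjoint winning strategies: the existence of disjoint attractors with $t$ terminals, for arbitrary monotone local rules, is decidable on such a surface in time $n^{O(g+t)}$. Under the Exponential Time Hypothesis, these exponents are optimal up to a constant factor.

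## 1 Introduction

Markov decision processes (MDPs) model a controller that acts under random disturbances. Much of their analysis comes down to maximising the probability of reaching a target [1]. Before any numerical work, one usually shrinks the model using only its graph, for instance by collapsing end components [5, 8]. Such reductions remain valid when the probabilities are unknown, and then they also lower the number of probabilities that must be learnt [2].

The *never-worse relation* (NWR) records which states and actions are at least as good as others whatever the probabilities are. Equivalent states can be merged, and dominated actions can be pruned. Le Roux and Pérez [13] proved that the relation is coNP-complete, even for Markov chains. Engelen, Pérez and Rao [9] extended it to weighted targets. They showed that equivalence is polynomial for Markov chains but coNP-hard for MDPs, and they gave inference rules that find part of the relation. This leaves a basic question: for which MDPs can the relation itself be computed?

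We study MDPs whose state-to-state transitions can be drawn without crossings. The standard example is a gridworld with moves to the four neighbouring cells. Planarity has been used before to decompose MDPs with known probabilities [11].

For Markov chains, comparing two states is a directed two-disjoint-paths problem [13]. That problem is NP-complete [10], but Schrijver [15] solved it in polynomial time on planar graphs. This argument fails once there are actions. To make a state $w$ worse than a state $v$, nature must keep *every* strategy from $w$ away from one path that leads from $v$ to a good target. The witness is a strategy of nature, which may branch and merge arbitrarily often. Schrijver's extensions to rooted trees [16] and partially disjoint paths [17] do not cover such witnesses.

**Our contribution.** Throughout, weights are non-negative, transitions share no parameters, and graphs are embedded in an orientable surface of genus $g$.

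- We extend Schrijver's theorem from paths to strategies. The existence of disjoint attractors with $t$ terminals is decidable in time $n^{O(g+t)}$ (Theorem 1).
- For MDPs whose sinks lie on $h$ faces, we compute all pairwise comparisons, and hence the equivalence classes, in time $n^{O(g+h)}$ (Theorem 2). After collapsing end components, we obtain exact action pruning within the same bound (Theorem 4). There is no limit on the number of actions or on their supports. In particular, the time is polynomial for four-neighbour gridworlds with any number of sinks on the outer wall and boundedly many elsewhere.
- The comparison algorithm extends to stochastic games without end components, with the number of targets in place of $h$ (Theorem 2).
- Neither $g$ nor $h$ can be left unbounded. Under the Exponential Time Hypothesis (ETH), the exponent must grow linearly in each (Theorem 3). Strategies thus behave differently from paths, for which the planar problem is fixed-parameter tractable [7].

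We take two ideas from Schrijver [15–17]: enumerating polynomially many homotopy types, and solving each with 2-SAT. The new work is to describe an arbitrarily branching strategy by boundedly many curves, and to handle the quantifier over the opponent's strategies within 2-SAT.

## 2 Preliminaries

### 2.1 Stochastic models

**Definition 1 (Games and MDPs).** A *game* $\mathcal M=(S,A,\Delta,T,\rho)$ has finite sets of states $S$ and actions $A$, targets $T\subseteq S$, transitions $\Delta\subseteq(S\setminus T)\times A\times S$, and weights $\rho:T\to\mathbb Q_{\ge0}$. Each non-target state belongs to Max or to Min. A *choice* is a pair $(s,a)$ that occurs in $\Delta$, and every non-target state has at least one. An *MDP* is a game without Min states.

These are the weighted, trivially parametric MDPs of [9].

The graph $\mathcal G(\mathcal M)=(V,E)$ has the states and choices as vertices. Its edges lead from each state to its choices, and from $(s,a)$ to each $s'$ with $(s,a,s')\in\Delta$. We write $vE$ for the successors of $v$.

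A *valuation* $\mathsf{val}$ gives each choice a full-support distribution on its successors. The *value* $\mathrm{Rew}^*_{\mathsf{val}}(v)$ is the expected weight of the target reached from $v$ under optimal play, where reaching no target pays $0$. The value is the maximum of the successors' values at a Max state, their minimum at a Min state, and their weighted average at a choice.

A non-empty set $C\subseteq V\setminus T$ is *closed* if it contains some successor of each of its states and all successors of each of its choices. An *end component* is a strongly connected closed set. Every closed set contains one.

### 2.2 The state graph

The *state graph* has vertex set $S$, and an edge $s\to s'$ whenever $s\ne s'$ and $(s,a,s')\in\Delta$ for some $a$. Its bottom strongly connected components are the *sinks* of $\mathcal M$. Every target is a sink.

An *embedded* digraph is drawn without crossings on the closed orientable surface $\Sigma$ of genus $g$, with opposite edges drawn separately. The drawing is part of the input, as a subdivided subgraph of a triangulation, and $n$ is the total input size. The sinks *lie on $h$ faces* if there are $h$ faces such that each sink has a vertex on one of them. Such faces can be found in time $n^{O(h)}$.

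Only the state graph has to be embedded. The graph $\mathcal G(\mathcal M)$ of a gridworld need not be planar, since three choices with three common successors form a $K_{3,3}$.

### 2.3 The never-worse relation

**Definition 2 (NWR [9, 13]).** For $v\in V$ and non-empty $W\subseteq V$, we write $v\trianglelefteq W$ if for every valuation some $w\in W$ has $\mathrm{Rew}^*_{\mathsf{val}}(v)\le\mathrm{Rew}^*_{\mathsf{val}}(w)$. We write $v\sim w$ if $v\trianglelefteq\{w\}$ and $w\trianglelefteq\{v\}$. We omit the braces of singletons.

A threshold $\theta$ splits the targets into $T^+$, those of weight at least $\theta$, and the rest $T^-$. There are at most $|T|+1$ such splits. A subset of $V$ is *high* if it can be ordered so that each of its vertices is

- a target in $T^+$, or
- a choice or Max state with some successor earlier in the order, or
- a Min state with all successors earlier in the order.

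*Low* sets are defined in the same way, with $T^-$ in place of $T^+$ and the players exchanged.

The next lemma is a variant of [13, Theorem 3], combined with the treatment of weights in [9]. Appendix A proves it in the form we need.

**Lemma 1.** *In a game without end components, $v\trianglelefteq W$ fails if and only if, for some threshold, there are a high set $H\ni v$ and a low set $L\supseteq W$ with $H\cap L=\emptyset$.*

## 3 From Disjoint Paths to Disjoint Attractors

In this section we solve a graph problem that includes the search for $H$ and $L$.

**Definition 3 (Disjoint attractors).** An instance is a loopless digraph $D$ with finitely many *colours*. Each colour $i$ has a set $F_i$ of *seeds* and a set $W_i$ of *goals*. At each vertex $u$, it also has an upward-closed family $\mathcal R_i(u)$ of non-empty sets of edges leaving $u$. These sets are the *rules*, and membership in $\mathcal R_i(u)$ must be testable in polynomial time.

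A vertex set is an *$i$-attractor* if it can be ordered so that, for each of its vertices $u\notin F_i$, the edges from $u$ to earlier vertices form a rule in $\mathcal R_i(u)$. The instance is *solvable* if there are pairwise disjoint $i$-attractors $X_i\supseteq W_i$.

With one seed and one goal per colour, and all non-empty sets as rules, this is the directed disjoint paths problem.

**Theorem 1.** *Let $D$ be embedded in the orientable surface of genus $g$, and let $t=\sum_i(|F_i|+|W_i|)$. Solvability is decidable in time $n^{O(g+t)}$.*

We discard colours without goals. We also add three isolated vertices, each the only seed and goal of a new colour. Put $\kappa=g+t$, and note that $\kappa=O(n)$.

### 3.1 Unfolding the surface

Let $Z$ be a set of *marked* vertices with $3\le|Z|=O(\kappa)$. We draw a graph $\Theta$ with vertex set $Z$ whose complement in $\Sigma$ is an open disc. To do so, take a spanning forest of the triangulation rooted at $Z$, and slide the ends of all other edges along it to the roots. Then delete edges between distinct faces until one face remains. The result has $|Z|-1+2g$ edges. After a perturbation, each of them avoids the unmarked vertices and crosses $D$ transversally $O(n)$ times.

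Cutting $\Sigma$ along $\Theta$ gives a polygon. Start with one copy, and keep gluing a fresh copy to every free side along the matching side. We call the copies *tiles*. We draw them as convex polygons inscribed in the unit circle, respecting the orientation of $\Sigma$.

Let $\pi$ be the projection from the union of the tiles to $\Sigma$, and let $\tilde D=\pi^{-1}(D)$. The vertices over $Z$ are the *corners* of the tiles, and they lie on the circle. All other vertices of $\tilde D$ are *inner*. They have the same edges around them as their projections, and they inherit their rules.

Without its corners, the union of the tiles is the universal cover of $\Sigma\setminus Z$. Its deck group $\Gamma$ is free on the edges of $\Theta$. The group acts simply transitively on the tiles, on the lifts of any edge, and on the lifts of any unmarked vertex. It preserves the orientation and the cyclic order of corners. The *word* of a curve in $\Sigma\setminus Z$ is its reduced sequence of signed crossings with $\Theta$. This word and the starting tile of a lift determine the tile in which the lift ends.

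A *segment* is a simple directed path in $\tilde D$ between two distinct corners, all of whose other vertices are inner. It cuts the disc into a left and a right side. We also use the following consequence of planarity.

> **Crossing property.** If corners $x_1,x_2,x_3,x_4$ occur in this cyclic order, then every undirected path in $\tilde D$ from $x_1$ to $x_3$ shares a vertex with every undirected path from $x_2$ to $x_4$.

Simple curves have few possible words. This is classical [3, 15], and Appendix B proves the version we use.

**Lemma 2.** *Let $\nu=O(\kappa)$. In time $n^{O(\kappa)}$ one can compute a list that contains the tuple of words of any $\nu$ disjoint simple arcs in $\Sigma\setminus Z$ that have their ends off $\Theta$ and cross $\Theta$ transversally $O(n^3)$ times.*

### 3.2 Strands and sketches

Suppose that $Z$ is coloured and linearly ordered. Each corner inherits the colour and position of its projection.

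**Definition 4 (Strands).** A *strand* $\alpha$ consists of:

- a corner $z_\alpha$, whose colour and position it takes;
- a *first* and a *last* edge leaving $z_\alpha$, possibly equal, where the last is reached from the first by less than a full clockwise turn around $\pi(z_\alpha)$;
- corners $p_\alpha,q_\alpha\ne z_\alpha$, possibly equal, with $z_\alpha,p_\alpha,q_\alpha$ in clockwise order.

The edges leaving $z_\alpha$ from the first to the last, inclusive, are *initial*. The open clockwise arcs $(z_\alpha,p_\alpha)$, $(p_\alpha,q_\alpha)$ and $(q_\alpha,z_\alpha)$ are the *left*, *back* and *right* arcs. The back arc is empty if $p_\alpha=q_\alpha$. The corners in the closed arc $[p_\alpha,q_\alpha]$ are the *exits*.

For each strand we compute a subgraph $D_\alpha\subseteq\tilde D$ of size $n^{O(\kappa)}$. It contains $z_\alpha,p_\alpha,q_\alpha$, the initial edges, and every segment that starts with an initial edge and projects to a simple path. To obtain it, apply Lemma 2 with $\nu=1$ to the prefixes of such paths, shortened slightly at marked ends. For each initial edge, this lists all tiles that these segments can visit. We take every edge that meets a listed tile at a point other than a corner.

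Let $Y$ be a set of inner vertices of $D_\alpha$. We build $\mathrm{Win}_\alpha(Y)$ by starting with the exits in $D_\alpha$. We then repeatedly add any $u\in Y$ whose edges in $D_\alpha$ into the current set form a rule for the colour of $\alpha$. Those edges are called *descending*.

Let $E_\alpha$ be the set of initial edges whose heads lie in $\mathrm{Win}_\alpha(Y)$ when $Y$ contains all inner vertices of $D_\alpha$.

All objects attached to $\alpha$ are carried to its *translates* $\gamma\alpha$ by $\gamma\in\Gamma$. The *links* of $\alpha$ are the unordered pairs $\{\gamma z_\alpha,\gamma p_\alpha\}$.

**Definition 5 (Sketches).** A *sketch* consists of a coloured, ordered set $Z$ of $O(\kappa)$ vertices, containing every goal with its own colour, and of $O(\kappa)$ strands. We require:

- **(S1)** For each strand $\alpha$, we have $E_\alpha\ne\emptyset$. The corners $p_\alpha,q_\alpha$ have the colour of $\alpha$ and precede it.
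- **(S2)** If $z\in Z$ has colour $i$ and $z\notin F_i$, then $\bigcup_{\alpha:\,\pi(z_\alpha)=z}\pi(E_\alpha)\in\mathcal R_i(z)$.
- **(S3)** For each strand $\alpha$, the corners $p_\alpha$ and $q_\alpha$ are joined by a possibly empty chain of links of strictly earlier strands.

These conditions can be tested in time $n^{O(\kappa)}$. Only (S3) needs an explanation. Fix a corner $\hat z$ over each $z\in Z$, and build a graph on $Z$ labelled by elements of $\Gamma$. At each $z$, put a loop labelled by the generator of the stabiliser of $\hat z$, which is one full turn. For each earlier strand $\beta$ with $z_\beta=\gamma_1\hat z$ and $p_\beta=\gamma_2\hat y$, put an edge from $z$ to $y$ labelled $\gamma_1^{-1}\gamma_2$. Reversed edges carry inverse labels. Then $\gamma\hat z$ and $\gamma'\hat y$ are joined by links exactly when some walk from $z$ to $y$ has label $\gamma^{-1}\gamma'$. Stallings folding [18] decides this in polynomial time.

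### 3.3 Good assignments

Fix a sketch. For each strand $\alpha$ and each inner vertex $u$ of $D_\alpha$, introduce Boolean variables $\ell_\alpha(u)$ and $r_\alpha(u)$. Informally, they say that $u$ lies on or to the left of some play of $\alpha$, and on or to the right of some play. Translates share variables, so $\ell_{\gamma\alpha}(\gamma u)$ is $\ell_\alpha(u)$. An assignment determines the sets
$$Y_\alpha=\{u:\ell_\alpha(u)\wedge r_\alpha(u)\}.$$

Consider translates $\alpha,\beta$ of strands of different colours. By (S1), $z_\beta$ lies in one of the three open arcs of $\alpha$, and conversely. Suppose that neither of $z_\alpha,z_\beta$ lies in the back arc of the other strand. For each common inner vertex $u$ of $D_\alpha$ and $D_\beta$, we add the *separation clause*
$$\neg f_\alpha(u)\vee\neg f_\beta(u).$$
Here $f_\alpha$ is $r_\alpha$ if $z_\beta$ lies in the left arc of $\alpha$, and $\ell_\alpha$ if it lies in the right arc. We define $f_\beta$ symmetrically. An element of $\Gamma$ is determined by an inner vertex and its image, so there are $n^{O(\kappa)}$ such clauses and we can list them.

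An assignment is *good* if it satisfies the separation clauses and, for each strand $\alpha$, all heads of edges in $E_\alpha$ lie in $\mathrm{Win}_\alpha(Y_\alpha)$.

No clause separates a strand from those in its back arc. The next proof shows that the earlier part of its attractor does this instead.

**Lemma 3.** *If some sketch has a good assignment, then the instance is solvable.*

*Proof.* Start with empty sets $X_i$ and process $Z$ in order. We maintain three invariants:

1. Each $X_i$ is an $i$-attractor.
2. The marked vertices in $X_i$ are exactly the processed vertices of colour $i$.
3. The ends of every link of a processed strand of colour $i$ are joined by an undirected path in $\tilde D$ whose vertices lie over $X_i$.

Let $z$ be the next marked vertex, let $i$ be its colour, and let $\alpha$ be a strand with $\pi(z_\alpha)=z$. By (S1), (S3) and the invariants, there is an undirected path $B_\alpha$ from $p_\alpha$ to $q_\alpha$ over the current $X_i$. It avoids $z_\alpha$, and all its corners have colour $i$.

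Consider the descending edges of $\mathrm{Win}_\alpha(Y_\alpha)$, and count the edges of $E_\alpha$ as descending too. Let $U_\alpha$ be the set of vertices other than $z_\alpha$ that are reachable from $z_\alpha$ by a descending path avoiding $B_\alpha$. Every maximal descending path from $z_\alpha$ ends at an exit, so it meets $B_\alpha$ by the crossing property. Hence $U_\alpha$ contains no corner, and $U_\alpha\subseteq Y_\alpha$.

All descending edges from $U_\alpha\cup\{z_\alpha\}$ end in $U_\alpha\cup B_\alpha$. We may therefore append $\pi(U_\alpha)$ to $X_i$ in the order in which $\mathrm{Win}_\alpha(Y_\alpha)$ was built, skipping repetitions. Choose $B_\alpha$ for all strands at $z$, append all the sets $\pi(U_\alpha)$, and then append $z$, which (S2) permits. Invariants 1 and 2 are preserved. So is invariant 3, because $z_\alpha$ is now joined to $B_\alpha$ over $X_i$.

Suppose the final sets are not disjoint. Then $U_\alpha\cap U_\beta\ne\emptyset$ for some translates $\alpha,\beta$ of different colours. Choose such a pair with the least sum of positions. A common vertex lies in $Y_\alpha\cap Y_\beta$, so the pair has no separation clauses. By symmetry, assume that $z_\beta$ lies in the back arc of $\alpha$.

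There is an undirected path from $z_\alpha$ to $z_\beta$ through $U_\alpha\cup U_\beta$. It meets $B_\alpha$ in some vertex $u$. By construction $u\notin U_\alpha\cup\{z_\alpha\}$, and $u\ne z_\beta$ because the colours differ. Thus $u\in U_\beta$. As an inner vertex of $B_\alpha$, it also lies in $U_{\alpha'}$, for a translate $\alpha'$ of a strand that has the colour of $\alpha$ and precedes it. The pair $\alpha',\beta$ contradicts minimality. ∎

### 3.4 Finding a good assignment

A *counter-strategy* $\sigma$ for a strand $\alpha$ gives each inner vertex $u$ of $D_\alpha$ a set $\sigma(u)$ of edges of $\tilde D$ leaving $u$. This set must meet every rule at $u$ for the colour of $\alpha$. Its members are *$\sigma$-edges*.

For $e\in E_\alpha$ we define a 2-CNF formula $\Psi(\alpha,e,\sigma)$. Regard $D_\alpha$ as a plane graph in the closed disc, and take a fresh variable $y(\varphi)$ for each face $\varphi$. The clauses are as follows.

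- **(C1)** We have $y(\varphi)=1$ if $\varphi$ meets the left arc, and $y(\varphi)=0$ if it meets the right arc.
- **(C2)** For an edge with left face $\varphi$ and right face $\psi$, we have $y(\varphi)\ge y(\psi)$. Equality is required unless the edge is $e$ or a $\sigma$-edge.
- **(C3)** For an inner vertex $u$ on a face $\varphi$, we have $y(\varphi)\to\ell_\alpha(u)$ and $\neg y(\varphi)\to r_\alpha(u)$.

**Lemma 4.** *Suppose an assignment leaves the head of $e\in E_\alpha$ outside $\mathrm{Win}_\alpha(Y_\alpha)$. In time $n^{O(\kappa)}$ one can find a counter-strategy $\sigma$ such that the assignment does not extend to a solution of $\Psi(\alpha,e,\sigma)$.*

*Proof.* Write $\mathrm{Win}=\mathrm{Win}_\alpha(Y_\alpha)$. For $u\in Y_\alpha\setminus\mathrm{Win}$, let $\sigma(u)$ contain all edges leaving $u$ except the edges of $D_\alpha$ into $\mathrm{Win}$. The excluded edges do not form a rule, so by upward closure $\sigma(u)$ meets every rule. At the other inner vertices, take all outgoing edges.

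Suppose that $y$ extends the assignment to a solution. Call an edge *active* if $y$ differs on its two sides. Turning clockwise around a vertex, $y$ falls at active outgoing edges and rises at active incoming ones. So the two kinds are equally many at every inner vertex. By (C1), the same holds at every corner other than $z_\alpha$ and the exits, while $z_\alpha$ has one more active outgoing edge than incoming.

The only edge leaving a corner that may be active is $e$. Hence $e$ is active, and the only corners entered by active edges are exits. Following unused active edges from $e$, we obtain a walk to an exit that continues along $\sigma$-edges. Each inner vertex of the walk lies on faces of both values, so it belongs to $Y_\alpha$ by (C3). The head of $e$ is outside $\mathrm{Win}$, and by the choice of $\sigma$ the walk stays outside. But exits belong to $\mathrm{Win}$, a contradiction. ∎

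The converse is the structural part of the argument.

**Lemma 5.** *In time $n^{O(\kappa)}$ one can compute a list of sketches with the following property. If the instance is solvable, then some listed sketch has an assignment that satisfies the separation clauses and extends to a solution of every $\Psi(\alpha,e,\sigma)$.*

The proof is in Appendix C. By Euler's formula, at all but $O(\kappa)$ vertices of a solution, neighbouring branches rejoin around a face. We mark the exceptions and let leftmost and rightmost plays define the strands. Each formula $\Psi$ is then satisfied by a majority vote among three plays.

**Algorithm 1 (Disjoint attractors).** For each sketch from Lemma 5:

1. Let $\Phi$ be the conjunction of its separation clauses.
2. Solve $\Phi$. If it is unsatisfiable, move to the next sketch.
3. If the assignment found is good, accept.
4. Otherwise, add to $\Phi$ the formula from Lemma 4, and return to step 2.

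Reject when no sketch is left.

*Proof of Theorem 1.* Acceptance is correct by Lemma 3. If the instance is solvable, then $\Phi$ stays satisfiable for the sketch given by Lemma 5, since distinct formulas $\Psi$ share no $y$-variables.

It remains to bound the number of rounds. Let $N=n^{O(\kappa)}$ be the number of variables $\ell,r$. Eliminating the $y$-variables by resolution preserves 2-CNF. Hence the assignments that extend to solutions of $\Phi$ are defined by the clauses over $\ell,r$ with at most two literals that $\Phi$ implies. Each round excludes one such assignment, so it makes a new clause of this kind implied. There are therefore $O(N^2)$ rounds per sketch, each taking time $n^{O(\kappa)}$. ∎

## 4 The Complexity of the NWR on Surfaces

**Theorem 2.** *Let $\mathcal M$ be a game whose state graph is embedded in the orientable surface of genus $g$.*

1. *If $\mathcal M$ has no end components, then $v\trianglelefteq W$ is decidable in time $n^{O(g+|T|+|W|)}$.*
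2. *If $\mathcal M$ is an MDP whose sinks lie on $h$ faces, then $v\trianglelefteq W$ is decidable in time $n^{O(g+h+|W|)}$. In particular, the classes of $\sim$ are computable in time $n^{O(g+h)}$.*

*Proof.* Assume $v\notin W$, as the other case is trivial.

(1) For each threshold we build instances on the state graph with colours $+$ and $-$, and seeds $T^+$ and $T^-$. A set of edges leaving $s$ *meets* a choice $(s,a)$ if it contains an edge to a successor of that choice. A $+$-rule at a Max state is a set that meets some choice. A $+$-rule at a Min state is a set that meets all choices. For colour $-$, exchange the players. Targets have no rules.

Give $v$ the colour $+$ and the members of $W$ the colour $-$. Each state among these vertices becomes a goal of its colour. For each choice among them, guess one successor as a goal of that colour, and regard the choice as never met in the rules of the other colour. There are $n^{O(|W|)}$ guesses.

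Sets $H,L$ as in Lemma 1 give the solution $H\cap S$, $L\cap S$ for some guess. Conversely, let $X_+,X_-$ be a solution. Form $H$ from $X_+$ by adding $v$ and every choice $(s,a)\notin W$ with $s\in X_+$ and a successor in $X_+$. Form $L$ from $X_-$ by adding $W$ and every choice $(s,a)\ne v$ with $s\in X_-$ and a successor in $X_-$. Insert each choice just after its earliest successor. Then $H$ is high, $L$ is low, and the two are disjoint. Theorem 1 gives the bound.

(2) We first take the standard quotient by maximal end components [5, 8]. Each such component becomes one state, which keeps the choices that can leave it. If there are none, the component is a sink and becomes a target of weight $0$. As weights are non-negative, this preserves all values, and a choice inside a component has the value of that component. Every valuation of the quotient comes from a valuation of $\mathcal M$, so the NWR is preserved too.

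The quotient has no end components. Its state graph arises by contracting connected sets and deleting edges. It is therefore embedded in the same surface, with its targets on $h$ faces.

We now reduce the number of seeds in the instances of (1). In an MDP, every $+$-rule contains a one-edge rule, and colour $+$ has one goal. Its attractor can thus be taken to be a path, so we guess a single seed in $T^+$.

For colour $-$, put a new vertex in each of the $h$ faces, with an edge to it from every target of $T^-$ on that face. The new vertices become the seeds. At targets in $T^-$, every non-empty set is a $-$-rule. The genus is unchanged, and now $t\le h+|W|+2$. ∎

We next show that these exponents have the right order.

**Theorem 3.** *Consider MDPs without end components and with weights in $\{0,1\}$. For planar state graphs, deciding $v\trianglelefteq w$ is coNP-hard. Assuming ETH, there is no computable $f$ for which it is decidable*

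- *in time $f(|T|)\,n^{o(|T|)}$ on planar state graphs, or*
- *in time $f(g)\,n^{o(g)}$ when there are two targets.*

*The same holds for the queries $v\sim w$ and $(s,a)\trianglelefteq sE\setminus\{(s,a)\}$.*

*Proof.* Multicoloured Clique asks whether a graph on $[k]\times[N]$ has a clique of the form $\{(i,x_i):i\in[k]\}$. It is NP-hard, and under ETH it has no $f(k)N^{o(k)}$ algorithm [4, 6]. We may assume that some pair of vertices from different parts is non-adjacent.

For $i\in[k]$ and $j\in[N]$, create states $c_{i,j}$ and $d_{i,j}$, each with one choice. Their successors are
$$c_{i,j}:\ \{c_{i,j-1},\,d_{i,j}\},\qquad d_{i,j}:\ \{d_{i,j-1},\,d_{i,j+1}\}.$$
Here $c_{i,0}$ and $d_{i,N+1}$ are targets of weight $0$. For $i<k$ we identify $d_{i,0}$ with $c_{i+1,N}$, and $d_{k,0}$ is a target of weight $1$. Let $v=c_{1,N}$.

Add a state $w$. For each non-adjacent pair $(i,j),(i',j')$ with $i\ne i'$, it has a choice with successors $c_{i,j},d_{i,j},c_{i',j'},d_{i',j'}$.

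There are no end components. Without $w$, the state graph is a chain of ladders with pendant targets, which is outerplanar. So the whole state graph is planar, and it has $2k+1$ targets.

Suppose that $v\trianglelefteq w$ fails, and take $H,L$ from Lemma 1. Then $H$ contains a path from $v$ to $d_{k,0}$, which uses a rung $c_{i,x_i}\to d_{i,x_i}$ in every ladder. Every choice of $w$ has a successor in $L$. Hence the vertices $(i,x_i)$ are pairwise adjacent.

Conversely, given a clique, let $H$ be the simple path that uses its rungs. It avoids $c_{i,j}$ for $j<x_i$ and $d_{i,j}$ for $j>x_i$. These states and their choices form a low set, which contains a successor of every choice of $w$. We can thus append $w$ and its choices, so $v\trianglelefteq w$ fails.

For the bound in $g$, merge the $2k$ targets of weight $0$, using at most $2k$ handles. For equivalence, add a state $w'$ with one choice leading to $v$ and one leading to $w$. Then $w'\sim w$ if and only if $v\trianglelefteq w$. For the last query, give $w$ an extra choice leading to $v$. Both additions preserve planarity. ∎

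By the reduction in Theorem 2(1), the exponent in Theorem 1 is also optimal under ETH, already for two colours in the plane.

## 5 Exact Action Pruning

Call a choice $x=(s,a)$ *dominated* if $s$ has other choices and $x\trianglelefteq sE\setminus\{x\}$. This is the pruning criterion of [9, 13]. Its right-hand side may be large, so it needs a separate argument.

**Theorem 4.** *Let $\mathcal M$ be an MDP without end components whose state graph is embedded in the orientable surface of genus $g$, with its targets on $h$ faces. Whether a choice is dominated is decidable in time $n^{O(g+h)}$. Within the same time, one can delete choices until none is dominated, preserving the value of every state under every valuation.*

*Proof.* Put $W=sE\setminus\{x\}$. Guess a threshold and a successor $s'\ne s$ of $x$. Take the seeds and rules from Theorem 2 and delete the edges entering $s$. Redefine the $-$-rules at $s$ as the sets that meet all choices in $W$. The goals are $s'$ for colour $+$ and $s$ for colour $-$.

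Suppose that $H\ni x$ and $L\supseteq W$ are as in Lemma 1. Then $s\notin L$, because $x\notin L$. Truncate the order of $H$ just after $x$. Now $s\notin H$, since $s$ would need an earlier choice in $H$, and its other choices lie in $L$. Thus $H\cap S$ and $(L\cap S)\cup\{s\}$ solve the instance for some $s'$.

Conversely, let $X_+,X_-$ be a solution. No edge enters $s$, so $X_-\setminus\{s\}$ is still an attractor. Extend $X_+$ and $X_-\setminus\{s\}$ by choices as in Theorem 2. This gives disjoint high and low sets containing $x$ and $W$, respectively.

After reducing the seeds as in Theorem 2(2), we have $t\le h+3$, which gives the time bound.

Without end components, the optimality equations have a unique solution. Deleting a dominated choice leaves that solution valid, so values are preserved. The hypotheses of the theorem are preserved too, and there are at most $n$ deletions. ∎

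## 6 Conclusions

On a fixed orientable surface, with sinks on boundedly many faces, NWR equivalence is decidable in polynomial time. So is action pruning after end components are collapsed. Both results follow from an extension of the disjoint paths theorem to attractors, and the exponents are tight under ETH up to constant factors.

We have not optimised these constants or implemented the algorithm. When transitions share parameters, the relation we compute is only a sound under-approximation. We leave open whether the dependence on $|W|$ in Theorem 2 is necessary, and whether the results extend to non-orientable surfaces and to games with end components.

## A Proof of Lemma 1

Suppose a valuation gives $v$ a value $\theta$ greater than every value in $W$. Let $H$ be the set of vertices of value at least $\theta$, and let $L=V\setminus H$. We show that $H$ is high. The proof that $L$ is low is symmetric.

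Let $H_0$ be a maximal high subset of $H$, and suppose $H_0\ne H$. Let $m$ be the largest value in $H\setminus H_0$, and let $C$ be the set of vertices of $H\setminus H_0$ with that value. The set $C$ contains no target.

A choice or Max state in $C$ has no successor in $H_0$, so all its successors have value at most $m$. Hence all successors of such a choice lie in $C$, and so does some successor of such a Max state. A Min state in $C$ has only successors of value at least $m$. One of them is outside $H_0$, and so lies in $C$. Thus $C$ is closed, which is impossible without end components.

Conversely, let $H$ and $L$ be given. At each choice in either set, put probability at least $1-\varepsilon$ on an earlier successor in that set. By always moving to earlier vertices, Max reaches $T^+$ from $v$ with probability at least $1-|V|\varepsilon$, whatever Min does. Likewise, Min reaches $T^-$ from each $w\in W$ with at least that probability. Every weight in $T^+$ exceeds every weight in $T^-$. For small $\varepsilon$, the value of $v$ therefore exceeds all values in $W$. ∎

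## B Proof of Lemma 2

We ignore arcs with no crossings, since their words are empty. The graph $\Theta$ cuts the other arcs into chords of the polygon and at most $2\nu$ end pieces. Each end piece has one *foot* on the boundary. The feet and the corners of the polygon divide its boundary into $O(\kappa)$ intervals.

If some chord has both ends in one interval, take an innermost such chord. It cuts off a disc containing no other piece, so we can push it across $\Theta$. This removes two crossings, preserves the words, and keeps the arcs simple and disjoint. Repeat until no such chord is left.

The remaining chords join distinct intervals and do not cross. The joined pairs of intervals thus form an outerplanar graph, so there are $O(\kappa)$ of them. The whole picture is determined by the labelled order of the feet and corners, the joined pairs, and the number of chords for each pair. These data have $n^{O(\kappa)}$ possible values. For each consistent value, we draw the chords, glue the sides, and read off the words. ∎

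## C Proof of Lemma 5

Fix a solution with ordered attractors $X_i$. In $X_i$, let each vertex outside $F_i$ keep its edges to earlier vertices, and let the seeds keep no edges. Retain only the part reachable from $W_i$. Let $J$ be the disjoint union of these subgraphs, ordered so that all edges lead to earlier vertices.

The graph $J$ is acyclic. Its vertices without incoming edges are goals, and those without outgoing edges are seeds. We call these at most $t$ vertices *extremal*. At every vertex with outgoing edges, those edges form a rule.

### C.1 Few vertices need to be marked

We use a discrete index count in the spirit of [12].

A *fork* is an angle between two cyclically consecutive edges of $J$ at a vertex, both of them outgoing. At a vertex of degree one, the two edges coincide. A face of $J$ is *plain* if it is an open disc with exactly one fork. Its boundary walk then consists of two directed paths from that fork to a common vertex.

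A *sector* at a vertex is a maximal clockwise sequence of outgoing edges in which consecutive edges form the fork of a plain face. If such a sequence closes up around the vertex, we cut it arbitrarily. The sectors partition the outgoing edges. Write $\mathrm{sec}(u)$ for their number at $u$. We claim that
$$\sum_{u}\max\{0,\mathrm{sec}(u)-1\}\le 2t+4g.\tag{1}$$

Let $\mu=|E(J)|-|V(J)|$. Let $f$ be the number of disc faces, and $f_1$ the number of plain faces. The Euler characteristics of the faces sum to $\mu+2-2g$. Discs contribute $1$ and other faces at most $0$, so $f\ge\mu-2g$.

A vertex of out-degree $d$ has at most $d-1$ forks, or at most $d$ if it is extremal. So there are at most $\mu+t$ forks. Since $J$ is acyclic and has more than one vertex, every disc face has a fork. Therefore $f_1+2(f-f_1)\le\mu+t$, which gives $f_1\ge\mu-t-4g$.

A vertex of out-degree $d$ with $d_1$ forks of plain faces contributes at most $d-d_1-1$ to (1), or one more if it is extremal. The sum is thus at most $\mu-f_1+t\le2t+4g$, as claimed.

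Let $Z$ consist of the goals, the vertices of $J$ without outgoing edges, and the vertices with at least two sectors. It inherits its colours and order from $J$. By (1), $|Z|\le3t+4g$, and there are at most $5t+8g$ sectors at vertices of $Z$. Every unmarked vertex of $J$ has an incoming edge and exactly one sector.

### C.2 The sketch of the solution

Let $\tilde J=\pi^{-1}(J)$. For each sector at a marked vertex we define a strand $\alpha$. Lift the sector to consecutive edges of $\tilde J$ at a corner $z_\alpha$. This gives the first and last edges.

A *play* of $\alpha$ is a segment in $\tilde J$ that starts in the lifted sector. Plays project to simple paths, so they lie in $D_\alpha$. The *leftmost play* always takes the first edge of the current sector, and the *rightmost play* always takes the last. Let $p_\alpha$ and $q_\alpha$ be their ends.

At an inner vertex of the leftmost play, the outgoing edges of $\tilde J$ are consecutive and the play takes the first. All the others therefore leave to its right. The same holds for the lifted sector at $z_\alpha$. So no play passes strictly to the left of the leftmost play. Symmetrically, none passes strictly to the right of the rightmost play. It follows that $z_\alpha,p_\alpha,q_\alpha$ are in clockwise order and that every play ends at an exit.

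By induction along the order of $J$, all edges of the lifted sector then belong to $E_\alpha$. This proves (S1) and (S2).

For (S3) we argue as in Newman's lemma [14]. A plain face is a disc without marked vertices, so it lifts together with its boundary walk. The heads of two consecutive edges of any lifted sector therefore have a common descendant in $\tilde J$.

For a vertex $u$ of $\tilde J$, let $C(u)$ be the set of corners reachable from $u$ in $\tilde J$, including $u$ if it is a corner. This set is non-empty. We prove two statements by induction on the position of $\pi(u)$.

(a) For each lifted sector at $u$, the corners reachable through it are all joined by links of strands strictly earlier than $\pi(u)$.

(b) The corners of $C(u)$ are all joined by links of strands no later than $\pi(u)$.

For (a), apply (b) to the heads of the edges of the sector. The sets $C(\cdot)$ of consecutive heads intersect, because these heads have a common descendant.

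For (b), an inner vertex has only one sector, so (a) suffices. If $u$ is a corner, each of its outgoing edges belongs to the sector of a translate $\beta$ of a strand, with $z_\beta=u$. The link $\{u,p_\beta\}$ joins $u$ to a corner reachable through that sector, and (a) joins that corner to the rest.

Statement (a) at $z_\alpha$ gives (S3).

### C.3 Listing the sketches

There are $n^{O(\kappa)}$ possibilities for $Z$, its colours and order, and the projections of the first and last edges of all strands. We lift each first edge so that it starts in a fixed tile. The corner $p_\alpha$ is then determined by the word and the final edge of the projected leftmost play.

The projected leftmost plays start with distinct edges. If two of them meet at an unmarked vertex, they continue together. After shortening them slightly at both ends, their union is therefore a forest, in which each play runs from its own leaf to a root. In a thin neighbourhood of this forest we can draw them as disjoint simple arcs with the same words. They cross $\Theta$ a total of $O(\kappa^2n)=O(n^3)$ times.

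Lemma 2 thus lists $n^{O(\kappa)}$ candidates for the whole tuple $(p_\alpha)_\alpha$. Applied separately to the rightmost plays, it does the same for $(q_\alpha)_\alpha$. We try all combinations and keep those that are sketches. The list contains the sketch of Section C.2.

### C.4 The assignment

Set $\ell_\alpha(u)=1$ exactly when $u$ lies on or to the left of some play of $\alpha$. Set $r_\alpha(u)=1$ exactly when $u$ lies on or to the right of some play.

Consider a separation clause for $\alpha$ and $\beta$, and plays $P$ of $\alpha$ and $Q$ of $\beta$. The plays are disjoint, since their colours differ. Let $K_P$ be the closed side of $P$ that does not contain $z_\beta$, and let $K_Q$ be the closed side of $Q$ that does not contain $z_\alpha$.

The path $Q$ starts outside $K_P$ and avoids $P$, so it avoids $K_P$. Thus $K_P$ is a connected set that contains $z_\alpha$ and avoids $Q$. Hence $K_P\cap K_Q=\emptyset$.

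Since $P$ ends at an exit, $K_P$ is its right side when $z_\beta$ lies in the left arc of $\alpha$, and its left side when $z_\beta$ lies in the right arc. So $f_\alpha(u)=1$ means that $u\in K_P$ for some play $P$, and likewise for $\beta$. The clause therefore holds.

Finally, fix $\alpha$, an edge $e\in E_\alpha$ and a counter-strategy $\sigma$. Since $\sigma$ meets every rule, there are plays $Q_1$ and $Q_3$ that start with the first and last edge of $\alpha$, respectively, and continue along $\sigma$-edges. There is also a segment $Q_2$ in $D_\alpha$ that starts with $e$ and continues along $\sigma$-edges to an exit. To find it, follow descending $\sigma$-edges in the set used to define $E_\alpha$.

Let $y_j$ be the indicator of the faces to the left of $Q_j$, and let $y$ be the pointwise majority of $y_1,y_2,y_3$. We check the clauses of $\Psi(\alpha,e,\sigma)$.

- **(C1)** This holds for each $y_j$, and hence for $y$.
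- **(C2)** Suppose $y$ differs across an edge. Any two majorities of three intersect, so some $y_j$ agrees with $y$ on both sides. The edge then lies on $Q_j$ and has value $1$ on its left. It is a $\sigma$-edge unless it leaves $z_\alpha$. Around $z_\alpha$, each $y_j$ falls from $1$ to $0$ once, at the first edge of $Q_j$. As $e$ lies between the other two first edges, $y$ falls only at $e$.
- **(C3)** On every face, $y$ agrees with $y_1$ or with $y_3$. Both $Q_1$ and $Q_3$ are plays, so the clauses follow from the definitions of $\ell_\alpha$ and $r_\alpha$.

Hence the assignment extends to a solution of every $\Psi(\alpha,e,\sigma)$. ∎
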